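# A finite-sample valid and asymptotically optimal goodness-of-fit test for functional autoregressions with a norm-bounded operator

Claude

*Autonomous unpublished manuscript*

**Abstract.** A goodness-of-fit (GoF) test is constructed for the hypothesis that a functional time series is an autoregressive Hilbertian process of order one, with i.i.d. innovations and an unknown operator of norm at most $K$. Its level is guaranteed for every sample size, innovation law and initial law. Against every stationary ergodic process outside the model, the $p$-value decreases at least exponentially. The rate is a minimal mutual information, and no test with the same guarantee has a larger one. The same test attains the sharp efficiency constant against bounded perturbations of the regression function of size $r_n\to0$, whenever $\sqrt n\,r_n\to\infty$. This local result needs a smooth innovation law, moment bounds and a linear mixing condition, but no eigenvalue decay rate and no compactness of the operator. Finally, against $\beta$-mixing alternatives with finite variance and a nonlinear conditional location, a sample size of order $1+\sum_j\min(1,K^2\lambda_j)$ suffices, where the $\lambda_j$ are the eigenvalues of the second moment operator. For autoregressions with Gaussian noise and a regression function bounded in Cameron–Martin norm, this order is necessary at every level below $1/3$. The statistic involves a non-convex minimization, whose computation is not addressed.

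## 1. Introduction

The autoregressive Hilbertian process of order one (ARℍ(1) process) is the basic model for a sequence of curves. Its estimation and prediction theory is developed in Bosq [6]. Checking the model is hard because it has two infinite-dimensional parameters, the autocorrelation operator $\Gamma$ and the innovation law $\nu$, and the estimation of $\Gamma$ is ill posed.

González-Manteiga, Ruiz-Medina and Febrero-Bande [12] carry the residual marked empirical process of Koul and Stute [16] over to curves. Their aim is a test that is distribution free and consistent, also when $\Gamma$ is unknown. They treat consistency for a specified operator. Their passage to an estimated operator (Theorem 4 of [12]) uses $n^{-1/2}\sum_tY_{t-1}\to0$ in probability. This conflicts with the central limit theorem for ARℍ(1) processes [6, Chapter 3], and we do not rely on it.

Other tests of the model appear in [2, 8, 15]. They are calibrated asymptotically or by the bootstrap. The recent theory of Cui, Dette and Zhou [8] covers order and FARMA restrictions under smoothness, moment and short-range dependence conditions. For independent data with scalar response, tightness of the projected residual process is proved in [7] under a parametric rate for the slope estimator. Uniform asymptotic level for functional conditional independence tests is obtained in [19] under conditions on prediction errors.

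This paper determines how much evidence a sample of curves can give against the model, when the level must hold for all $\Gamma$ in a ball and all $\nu$. A single $p$-value $p_n$ has the following four properties.

1. It is valid for every $n$, with no moment, smoothness, spectral or stationarity assumption (Theorem 1).
2. For every stationary ergodic process, almost surely,
$$-\frac1n\log p_n\longrightarrow\min_{\|\Gamma\|\le K}I(Y_1-\Gamma Y_0\,;\,Y_0,Y_{-1},\dots),$$
where $I$ is mutual information. The limit vanishes only on the model, and no valid $p$-value does better (Theorem 2).
3. Under the regularity Assumptions A2–A3, it attains the optimal constant against local alternatives at any distance of larger order than $n^{-1/2}$. Not knowing the shape of the innovation law costs nothing to first order (Theorem 3).
4. Against the mixing nonlinear alternatives of Assumption A4, it needs at most of the order of $1+\sum_j\min(1,K^2\lambda_j)$ curves. For a class of nonlinear autoregressions with Gaussian noise and arbitrary spectrum, no test of level below $1/3$ improves this order (Theorem 4). Thus some bound on the operator is indispensable.

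To our knowledge, no earlier test of the ARℍ(1) model has finite-sample level together with consistency against all ergodic alternatives, or any of these optimality properties.

Several ideas are borrowed.

- Maximizing a $p$-value over nuisance parameters is classical [10]. Averaging nonnegative statistics of mean at most one is the method of e-values and universal inference [26, 27].
- For finite alphabets, valid tests consistent against all ergodic alternatives are studied in [21, 22].
- The bound on exponential rates follows Bahadur [3] and Raghavachari [20]. Tusnády [23] constructed tests attaining such bounds for independent data.
- The local criterion is of the intermediate type of [13, 14]. Adaptation to the innovation density of a scalar autoregression is due to Kreiss [17].
- Our weights are predictable decorrelating weights in the spirit of [9], analysed by the online gradient inequality of [28]. Statistic (4) is the Gaussian mixture martingale of [1].
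- The null processes in Theorem 4(ii) adapt the Poisson construction of Bickel and Bühlmann [5].

The main new difficulty is that the evidence must be large at every point of an infinite-dimensional parameter set, with the exact constant, down to the scale $n^{-1/2}$.

Section 2 defines the test and proves its validity. Sections 3 and 4 treat fixed and local alternatives. Section 5 studies the norm bound, and Section 6 contains final comments. Auxiliary results are collected in the Appendix.

## 2. Preliminaries

Let $\mathbb H$ be a real separable Hilbert space. Fix any orthonormal basis $\{\phi_i\}$ and write $y^i=\langle y,\phi_i\rangle$. The ball $\mathbb B_K=\{\Gamma\in\mathcal L(\mathbb H):\|\Gamma\|\le K\}$ is compact and metrizable in the weak operator topology, in which each map $\Gamma\mapsto(\Gamma y)^i$ is continuous.

Let $\Theta$ be a nonempty closed subset of $\mathbb B_K$. It may be the whole ball, a single operator, or the rotation invariant operators of the ball in the spherical model of [12]. We observe $Y_0,\dots,Y_n$ and test
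$$H_0(\Theta):\qquad Y_t=\Gamma Y_{t-1}+\varepsilon_t,\quad t\ge1,\qquad\text{for some }\Gamma\in\Theta,$$
where the $\varepsilon_t$ are i.i.d. and independent of $Y_0$. Their law $\nu$ and the law of $Y_0$ are arbitrary. A statistic $p'_n\in[0,1]$ is a *valid $p$-value* if $P(p'_n\le\alpha)\le\alpha$ for all $\alpha$ and all $P$ in $H_0(\Theta)$.

Put $\psi=\tanh$, $X_t=(Y_{t-1},Y_{t-2},\dots)$ and $e_t=e_t(\Gamma)=Y_t-\Gamma Y_{t-1}$.

A *mark* $u(e)$ is a polynomial with rational coefficients in finitely many of the variables $\psi(e^i)$. A *weight function* $g(X_t)$ is such a polynomial in finitely many of the variables $\psi(Y^i_{t-k})$, $k\ge1$. These functions and all their derivatives are bounded. Unobserved lags are set to zero. This affects a bounded number of values of $g(X_t)$ and none of the limits below.

We write $\nu u=\int u\,d\nu$, and $\mathrm{KL}$ for relative entropy.

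### 2.1. Balanced predictable weights

Fix a weight function $g$, an integer $L\ge1$ and a rational $\eta\ge0$. Let $[x]_L=\max(-L,\min(L,x))$ and
$$\chi_t=\mathbf 1\{\|Y_{t-1}\|\le L\},\qquad Z_t=\chi_t\,(1,Y_{t-1})\in\mathbb R\times\mathbb H .$$
Starting from $\theta_1=0$, define
$$w_t=\big[\chi_tg(X_t)-\langle\theta_t,Z_t\rangle\big]_L,\qquad\theta_{t+1}=\theta_t+\eta\,w_tZ_t.\tag{1}$$
The weight $w_t$ depends only on $Y_0,\dots,Y_{t-1}$, and it vanishes when $\chi_t=0$. For $\eta>0$, the weights are nearly orthogonal to all affine functionals of the previous curve at once.

**Lemma 1.** *Let $\eta>0$, $\theta=(b,\beta)\in\mathbb R\times\mathbb H$ and $\tilde g(X_t)=g(X_t)-b-\langle\beta,Y_{t-1}\rangle$. For every data sequence,*
$$\frac{\|\theta_{n+1}-\theta\|^2}{2\eta}+\sum_{t=1}^nw_t^2\le\sum_{t=1}^nw_t\tilde g(X_t)+\frac{\|\theta\|^2}{2\eta}+\frac{n\eta L^2(1+L^2)}2.\tag{2}$$
*Moreover, $\|\sum_{t\le n}w_tZ_t\|\le C\sqrt n$, with $C$ depending only on $(g,L,\eta)$.*

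**Proof.** Let $a_t=\chi_tg(X_t)-\langle\theta_t,Z_t\rangle$. Then $\langle\theta_t-\theta,Z_t\rangle=\chi_t\tilde g(X_t)-a_t$ and $w_ta_t\ge w_t^2$. Hence
$$\|\theta_{t+1}-\theta\|^2-\|\theta_t-\theta\|^2\le2\eta\big(w_t\tilde g(X_t)-w_t^2\big)+\eta^2L^2(1+L^2).$$
Summation gives (2). For the last claim take $\theta=0$, and use $\sum_tw_tZ_t=\theta_{n+1}/\eta$. ∎

### 2.2. The test and its level

For a candidate pair $(\Gamma,\nu)$ and a scale $\gamma\in(0,1]$, consider three kinds of statistics.

*Kind 1.* Take marks $u=(u_1,\dots,u_q)$, weight functions $g_1,\dots,g_q$, and $L,\eta$. Let $w_t\in\mathbb R^q$ be given by (1) in each coordinate. Put
$$U^{(1)}=\prod_{t=1}^n\frac{\exp(\gamma\,w_t\cdot u(e_t))}{\int\exp(\gamma\,w_t\cdot u)\,d\nu}.\tag{3}$$

*Kind 2.* Take positive integers $i,L,\tau$. With $S=\sum_t\big(\psi(e_t^i)-\int\psi(e^i)\,\nu(de)\big)Z_t$ and $V=\sum_tZ_t\otimes Z_t$, put
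$$U^{(2)}=\det\Big(\mathrm{Id}+\frac\tau nV\Big)^{-1/2}\exp\Big(\frac12\Big\langle S,\Big(\frac n\tau\mathrm{Id}+V\Big)^{-1}S\Big\rangle\Big).\tag{4}$$

*Kind 3.* Take an index $i$ and a weight function $g$. Let $b_i(\nu)$ be the unique root of $\int\psi(e^i-b)\,\nu(de)=0$, and let $\mu_t=(\Gamma Y_{t-1})^i+b_i(\nu)$. Put
$$U^{(3)}=\exp\Big(\gamma\sum_{t=1}^n\psi\big(g(X_t)-\mu_t\big)\,\psi\big(Y_t^i-\mu_t\big)-\frac{n\gamma^2}2\Big).\tag{5}$$

There are countably many specifications. Enumerate them once and for all as $U_1,U_2,\dots$ With $\gamma_j=\min(1,j/\sqrt n)$, define
$$E_n(\Gamma,\nu)=\sum_{k,j=1}^n\frac{U_k(\gamma_j;\Gamma,\nu)}{k(k+1)\,j(j+1)},\qquad E_n=\inf_{\Gamma\in\Theta,\ \nu}E_n(\Gamma,\nu),\qquad p_n=\min(1,1/E_n).\tag{6}$$
The test rejects when $p_n\le\alpha$. For fixed data, $E_n(\Gamma,\nu)$ is continuous in $(\Gamma,\nu)$, with the weak topology on laws. The infimum may therefore be taken over a fixed countable set, so it is measurable.

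**Theorem 1.** *For every $n\ge1$, $p_n$ is a valid $p$-value for $H_0(\Theta)$.*

**Proof.** By Markov's inequality, it suffices to show that each $U_k$ has mean at most one at the true $(\Gamma,\nu)$. There $e_t=\varepsilon_t$ is independent of the past.

Each factor in (3) has conditional mean one. Hoeffding's lemma shows that (5) has mean at most one. It gives the same for $\exp(\langle h,S\rangle-\frac12\langle h,Vh\rangle)$, for each fixed $h\in\mathbb R\times\mathbb H$. Integrate the latter over $h\sim\mathcal N(0,(\tau/n)\mathrm{Id})$ in the first $d$ coordinates. This yields (4) with the $Z_t$ projected on those coordinates. Let $d\to\infty$ and apply Fatou's lemma. ∎

## 3. Asymptotic optimality under fixed alternatives

This section needs only the following condition.

**Assumption A1.** The process $\{Y_t,\ t\in\mathbb Z\}$ is strictly stationary and ergodic, with law $Q$.

Define
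$$I_\Theta(Q)=\inf_{\Gamma\in\Theta}I(Y_1-\Gamma Y_0\,;\,X_1)\in[0,\infty].$$

**Theorem 2.** *Under Assumption A1:*

*(i) The infimum is attained, and $I_\Theta(Q)=0$ if and only if the process satisfies $H_0(\Theta)$.*

*(ii) $-n^{-1}\log p_n\to I_\Theta(Q)$ almost surely.*

*(iii) Every sequence of valid $p$-values satisfies $\limsup_n(-n^{-1}\log p'_n)\le I_\Theta(Q)$ almost surely.*

In particular, at any level the test eventually rejects every stationary ergodic process outside the model, almost surely.

**Proof.** The lower bound in (ii) comes from the variational formula for entropy and a compactness argument. The upper bound is a change of measure.

*Step 1: a variational formula.* The map $e\mapsto(\psi(e^i))_i$ embeds $\mathbb H$ as a Borel subset of the compact cube $[-1,1]^{\mathbb N}$. The past $X_1$ is likewise embedded in a countable power of the cube. Let $\mathcal M$ be the compact set of laws on the cube. It contains the laws on $\mathbb H$, and (3) makes sense for all $\nu\in\mathcal M$.

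Let $Q_\Gamma$ be the law of $(e_1(\Gamma),X_1)$ and $Q_X$ that of $X_1$. By the chain rule,
$$\Lambda(\Gamma,\nu):=\mathrm{KL}(Q_\Gamma\,\|\,\nu\otimes Q_X)=I(e_1(\Gamma);X_1)+\mathrm{KL}(\text{law of }e_1(\Gamma)\,\|\,\nu).$$
So $I_\Theta(Q)$ is the infimum of $\Lambda$ over $\Theta\times\mathcal M$.

In (3) take $\gamma=1$, $\eta=0$ and $L\ge\max_a\|g_a\|_\infty$, and put $f=\sum_au_ag_a$. Then $\log U^{(1)}=\sum_tF_t(\Gamma,\nu)$, where
$$F_t(\Gamma,\nu)=\chi_t\Big(f(e_t,X_t)-\log\int e^{f(e,X_t)}\,\nu(de)\Big).$$
This function is bounded and continuous in $(\Gamma,\nu)$. We claim that
$$\Lambda(\Gamma,\nu)=\sup_{f,L}\ \mathbb E_QF_1(\Gamma,\nu).\tag{7}$$
As a function of $(e_1,X_1)$, $e^{F_1}$ has integral one under $\nu\otimes Q_X$. The Donsker–Varadhan formula (B1) then gives $\mathbb E_QF_1\le\Lambda$. Conversely, Jensen's inequality gives
$$\lim_{L\to\infty}\mathbb E_QF_1\ge\int f\,dQ_\Gamma-\log\int e^f\,d(\nu\otimes Q_X).$$
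By the Stone–Weierstrass theorem, the functions $f$ are uniformly dense among the continuous functions on the product of cubes. So (B1) gives (7).

*Step 2: proof of (i).* By (7), $\Lambda$ is lower semicontinuous, so it attains its minimum. The minimum is zero exactly when $e_1(\Gamma)$ is independent of $X_1$ for some $\Gamma\in\Theta$. By stationarity, this is equivalent to $H_0(\Theta)$.

*Step 3: the lower bound.* Let $c<I_\Theta(Q)$. By (7) and dominated convergence, each point of $\Theta\times\mathcal M$ has an open neighbourhood $O$ and a pair $(f,L)$ such that $\mathbb E_Q\inf_OF_1>c$. Choose a finite subcover, and apply the ergodic theorem to the finitely many sequences $\inf_OF_t$.

Almost surely, for all large $n$ and every $(\Gamma,\nu)$, one of finitely many statistics of Kind 1 exceeds $e^{nc}$. They enter (6), with $j=n$, with coefficients of order $n^{-2}$. Hence $\liminf_n(-n^{-1}\log p_n)\ge c$.

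*Step 4: the upper bound.* Suppose that $I=I_\Theta(Q)<\infty$. Take a minimizer $\Gamma$, and let $\nu$ be the law of $e_1(\Gamma)$. The density $R=dQ_\Gamma/d(\nu\otimes Q_X)$ exists, and $\log R$ is $Q_\Gamma$-integrable with mean $I$.

Let $P$ draw $(Y_t)_{t\le0}$ from $Q$ and continue by the autoregression $(\Gamma,\nu)$. Then $P$ satisfies $H_0(\Theta)$. On $\sigma(Y_t,\ t\le n)$ we have $dQ/dP=R_n:=\prod_{t=1}^nR(e_t,X_t)$. Thus, for $\delta>0$,
$$Q\big(p'_n\le e^{-n(I+2\delta)},\ R_n\le e^{n(I+\delta)}\big)\le e^{n(I+\delta)}\,P\big(p'_n\le e^{-n(I+2\delta)}\big)\le e^{-n\delta}.$$
By the ergodic theorem, $n^{-1}\log R_n\to I$ almost surely under $Q$. The Borel–Cantelli lemma gives (iii). Theorem 1 and Step 3 then give (ii). ∎

## 4. Asymptotic optimality under local alternatives

From now on $\Theta=\mathbb B_K$. The alternatives in this section approach a stationary process $Y_t^0=\Gamma_0Y^0_{t-1}+\varepsilon_t$ with innovation law $\nu_0$.

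**Assumption A2.** The operator $\Gamma_0$ has spectral radius below one, and $\|\Gamma_0\|<K$. The innovations are centred, with $\mathbb E\|\varepsilon_1\|^2<\infty$. There are $\kappa$ and $k_0$ such that, for all $\beta\in\mathbb H$,
$$\mathbb E\langle\beta,\varepsilon_1\rangle^4\le\kappa\big(\mathbb E\langle\beta,\varepsilon_1\rangle^2\big)^2,\qquad\mathbb E\langle\beta,\Gamma_0^{k_0}Y_0^0\rangle^2\le\tfrac12\,\mathbb E\langle\beta,Y_0^0\rangle^2.\tag{8}$$

**Assumption A3.** There are a separable Hilbert space $\mathbb G$, continuously embedded in $\mathbb H$, and a linear isometry $v\mapsto\ell_v$ from $\mathbb G$ into $L^2(\nu_0)$, such that for all marks $u$ and all $v\in\mathbb G$,
$$\int\partial_vu\,d\nu_0=\int u\,\ell_v\,d\nu_0,\qquad\mathrm{KL}(\text{law of }\varepsilon_1+v\,\|\,\nu_0)\le\big(\tfrac12+\omega(\|v\|_{\mathbb G})\big)\|v\|^2_{\mathbb G}.$$
Here $\omega$ is bounded and nondecreasing, with $\omega(0+)=0$.

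**Remark 1.** The function $\ell_v$ is the score for a shift in direction $v$, and $\|v\|_{\mathbb G}^2$ is its Fisher information.

For example, let $\varepsilon_1=\sum_j\sigma_j\xi_j\tilde\phi_j$, with any orthonormal basis and any square summable $\sigma_j>0$. Let the $\xi_j$ be i.i.d. Gaussian, logistic, or Student with more than four degrees of freedom. Then the first inequality in (8) holds. Assumption A3 holds with $\|v\|^2_{\mathbb G}=\iota\sum_j\langle v,\tilde\phi_j\rangle^2/\sigma_j^2$, where $\iota$ is the Fisher information of $\xi_1$.

The second inequality in (8) is a mixing condition for linear functionals. It holds if the covariance operator of $Y_0^0$ is at most a multiple of that of $\varepsilon_1$. This is the case when $\|\Gamma_0\|<1$ and $\Gamma_0$ commutes with the innovation covariance, so $\Gamma_0$ need not be compact.

Let $m(X_t)$ be a bounded measurable $\mathbb G$-valued function of finitely many lags, continuous almost everywhere under the law of $Y^0$. The local alternatives are
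$$Y_t=\Gamma_0Y_{t-1}+r_n\,m(X_t)+\varepsilon_t\quad(t\ge1),\qquad Y_t=Y_t^0\quad(t\le0),\tag{9}$$
with $0<r_n\to0$. The size of the nonlinearity is measured by
$$J=\inf_{v,\Delta}\ \mathbb E\big\|m(X_1^0)-v-\Delta Y_0^0\big\|_{\mathbb G}^2,$$
where $v\in\mathbb G$, and $\Delta:\mathbb H\to\mathbb G$ is bounded and of finite rank.

**Theorem 3.** *Let Assumptions A2–A3 hold, and let the data follow (9) with $\sqrt n\,r_n\to\infty$. Then*
$$\frac{-\log p_n}{nr_n^2}\longrightarrow\frac J2\quad\text{in }L^1,$$
*while every sequence of valid $p$-values satisfies $\limsup_n\mathbb E[-\log p'_n]/(nr_n^2)\le J/2$.*

If $J>0$, the power therefore tends to one at every fixed level. At levels $\exp(-cnr_n^2)$, the power tends to one when $c<J/2$, and no test achieves this when $c>J/2$.

### 4.1. Limit of the balanced weights

We first record two consequences of the assumptions.

First, $\|\Gamma_0^k\|\le C\varrho^k$ for some $\varrho<1$, so that $\sup_t\|Y_t-Y_t^0\|\le Cr_n$. Let $F$ be a function of finitely many lags, continuous almost everywhere, with $|F(X_t)|\le C(1+\|Y_{t-1}\|^2)$. Dominated convergence and the ergodic theorem give
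$$\frac1n\sum_{t=1}^nF(X_t)\to\mathbb EF(X_1^0)\quad\text{in }L^1.\tag{10}$$

Second, by (8) and independence, every variable $W=b+\sum_j\langle\beta_j,\varepsilon_j\rangle$ in $L^2$ satisfies
$$\mathbb EW^4\le\kappa'(\mathbb EW^2)^2,\qquad\kappa'=8\max(\kappa,3).\tag{11}$$

Let $\|\cdot\|_2$ be the $L^2$ norm under the law of $X_1^0$. Let $g^\perp$ be the projection of $g$ on the orthogonal complement of the affine functionals $b+\langle\beta,Y_0^0\rangle$.

**Lemma 2.** *Under Assumptions A2–A3 and (9), for $g$ and $\tilde g$ as in Lemma 1,*
$$\limsup_{L\to\infty}\ \limsup_{\eta\downarrow0}\ \limsup_{n\to\infty}\ \frac1n\sum_{t=1}^n\mathbb E\big(w_t-\tilde g(X_t)\big)^2\le\|\tilde g-g^\perp\|_2^2.$$

**Proof.** Inequality (2) gives
$$\sum_t\big(w_t-\tilde g(X_t)\big)^2\le\sum_t\tilde g(X_t)^2-\sum_tw_t^2+\frac{\|\theta\|^2}\eta+n\eta L^2(1+L^2).$$
Also $\|\tilde g\|_2^2-\|g^\perp\|_2^2=\|\tilde g-g^\perp\|_2^2$. By (10), it remains to show that the iterated lower limit of $n^{-1}\sum_t\mathbb Ew_t^2$ is at least $\|g^\perp\|_2^2$. The argument must be uniform in the value of $\theta_t$, which need not stay bounded.

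Fix $k$ larger than the number of lags in $g$. For $t>k+1$, put $s=t-k-1$, and condition on $\mathcal F_s=\sigma(\varepsilon_j,\ j\le s)$. We make two replacements.

- Replace $\theta_t$ by $\theta_s$. By (1), this changes $w_t^2$ by at most $C(k,L)\eta$.
- Remove the term $r_nm$ from (9) at times $s+1,\dots,t-1$. By Assumption A3, the chain rule and Pinsker's inequality, this changes the conditional law by $O(r_n\sqrt k)$ in total variation. Recall that $w_t^2\le L^2$.

After these replacements, $Y_j=Y_j^\circ+\Gamma_0^{j-s}Y_s$ for $s<j<t$, where $Y^\circ$ is the unperturbed process started from zero at time $s$. The weight becomes $\chi_t[g(X_t)-W]_L$. Given $\mathcal F_s$, the variable $W$ is an affine functional of $Y^\circ_{t-1}$, so it satisfies (11) conditionally. Since $g$ is Lipschitz, $|g(X_t)-g(X_t^\circ)|\le C\varrho^k\|Y_s\|$.

Let $d_k\le\|g\|_\infty$ be the $L^2$ distance from $g(X_t^\circ)$ to the affine functionals of $Y_{t-1}^\circ$. On the event $\|\Gamma_0^kY_s\|\le L/2$, Lemma A.1 gives
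$$\mathbb E\big[\chi_t[g(X_t)-W]_L^2\,\big|\,\mathcal F_s\big]\ge\big(d_k-C\varrho^k\|Y_s\|\big)_+^2-\delta_L,$$
where $\delta_L\to0$ as $L\to\infty$, uniformly in $W$. Since $\mathbb E\|Y_s\|^2$ is bounded, the iterated lower limit is at least $d_k^2-C'\varrho^k$.

It remains to let $k\to\infty$. We have $Y^0_{t-1}=Y^\circ_{t-1}+\Gamma_0^kY^0_s$, with independent terms. Iterating (8), we find $\rho_k\to0$ such that, for large $k$ and all $\beta$,
$$\mathbb E\langle\beta,\Gamma_0^kY_s^0\rangle^2\le\rho_k^2\ \mathbb E\langle\beta,Y^\circ_{t-1}\rangle^2.$$
In computing $d_k$, only functionals of $L^2$ norm at most $2\|g\|_\infty$ matter. Hence $\|g^\perp\|_2\le d_k+C\varrho^k+2\|g\|_\infty\rho_k$, which completes the proof. ∎

### 4.2. Proof of Theorem 3

The upper bound follows from the entropy inequality. For the lower bound, the pairs $(\Gamma,\nu)$ are split into three regions, and a suitable term of (6) is exhibited in each. We write $r=r_n$. All remainders are uniform in $(\Gamma,\nu)$ over the region considered.

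*Step 1: the upper bound.* Fix $v$ and $\Delta$. Let $P_n$ be the autoregression with operator $\Gamma_0+r\Delta$, innovations $\varepsilon_t+rv$, and the same past as (9). It satisfies $H_0(\mathbb B_K)$ for large $n$. Let $Q_n$ be the law of (9) up to time $n$. The chain rule, Assumption A3 and (10) give
$$\mathrm{KL}(Q_n\|P_n)\le\frac{nr^2}2\Big(\mathbb E\|m(X^0_1)-v-\Delta Y_0^0\|^2_{\mathbb G}+o(1)\Big).$$
For $0<a<1$, validity implies $\mathbb E_{P_n}(p_n')^{-a}\le1/(1-a)$. By (B1),
$$a\,\mathbb E_{Q_n}[-\log p_n']\le\mathrm{KL}(Q_n\|P_n)-\log(1-a).$$
Divide by $nr^2$, let $n\to\infty$ and then $a\uparrow1$, and minimize over $(v,\Delta)$. This proves the second assertion.

That assertion applies to $p_n$, and $-\log p_n\ge0$. The $L^1$ convergence will therefore follow if, for every $\delta>0$,
$$\liminf_n\ \mathbb P\big(\log E_n\ge nr^2(J/2-4\delta)\big)\ge1-\delta.\tag{12}$$

*Step 2: choice of marks and weights.* Let $\{v_a\}$ be an orthonormal basis of $\mathbb G$, and put $m_a=\langle m,v_a\rangle_{\mathbb G}$. Then $J=\sum_a\|m_a^\perp\|_2^2$. For $u=(u_1,\dots,u_q)$, let $\Sigma_\nu$ be the covariance matrix of $u$ under $\nu$, and put
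$$\Phi(w,x)=\sum_{a=1}^qw_a\int u_a\,\ell_{m(x)}\,d\nu_0-\frac12\,w^\top\Sigma_{\nu_0}w.$$
The choice $u_a=\ell_{v_a}$, $w_a=m_a^\perp$ gives $\mathbb E\Phi=\frac12\sum_{a\le q}\|m_a^\perp\|_2^2$. This expectation is $L^2$-continuous in $u$ and $w$. Marks and weight functions are dense in the respective $L^2$ spaces. So there are $q$, marks $u_a$ and weight functions $g_a$ with $\mathbb E\Phi(g^\perp(X_1^0),X_1^0)>J/2-\delta$.

Now use $|\Phi(w,x)-\Phi(w',x)|\le C|w-w'|(1+|w|+|w'|)$. Choose each $\tilde g_a$ close to $g_a^\perp$, then $L$ large, then $\eta>0$ small. Lemma 2, (10) and Markov's inequality give
$$\liminf_n\ \mathbb P\Big(\frac1n\sum_t\Phi(w_t,X_t)>\frac J2-2\delta\Big)\ge1-\delta.\tag{13}$$
We may also require $\mathbb P(\|Y_0^0\|>L-1)\le1/(4\kappa')$. By (11) and the Cauchy–Schwarz inequality, every affine functional $W$ of $Y_0^0$ then satisfies
$$\mathbb E\big[W^2\,\mathbf 1\{\|Y_0^0\|\le L-1\}\big]\ge\tfrac12\,\mathbb EW^2.\tag{14}$$

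Suppose that the marks depend only on the first $d$ coordinates. For $\Gamma\in\mathbb B_K$, let $z_t\in\mathbb R^d$ collect those coordinates of $(\Gamma_0-\Gamma)Y_{t-1}$. Let $c\in[-2KL,2KL]^d$ be the average of $z_t$ over the times with $\chi_t=1$. Put
$$x_t=\chi_t(z_t-c),\qquad s_i^2=\frac1n\sum_t(x_t^i)^2.$$
Then $\sum_tx_t=0$. Also $x_t^i=\langle h_i,Z_t\rangle$, where $h_i=(-c^i,(\Gamma_0-\Gamma)^*\phi_i)$ and $\|h_i\|^2\le C_1:=4K^2(1+L^2)$. When $\chi_t=1$, in the first $d$ coordinates,
$$e_t=\varepsilon_t+c+x_t+r\,m(X_t).\tag{15}$$
Let $\zeta>0$ be a constant, to be fixed in Step 5.

*Step 3: the region where $s_i^2\ge\zeta r$ for some $i\le d$.* We use Kind 2 with this $i$ and the same $L$. Since $\sum_tx_t^i=0$, the law $\nu$ drops out:
$$\langle h_i,S\rangle=\sum_t\psi(e_t^i)\,x_t^i.$$
Let $\vartheta(e)=\min_{|y|\le2KL}\psi'(e^i+y)$ and $\bar\vartheta=\nu_0\vartheta>0$. By (15) and the mean value theorem,
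$$\langle h_i,S\rangle\ge\sum_t\vartheta(\varepsilon_t)(x_t^i)^2+\sum_t\psi(\varepsilon^i_t+c^i)\,x_t^i-Cnr\,s_i.$$
By Lemma A.2 with multipliers $Z_t\otimes Z_t$, the first sum equals $\bar\vartheta ns_i^2+O_P(\sqrt n)$. By Lemma A.2 with multipliers $Z_t$, and because $\sum_tx_t^i=0$, the second is $O_P(\sqrt n)$.

In this region, $nr\,s_i$ and $\sqrt n$ are both $o(ns_i^2)$. So $\langle h_i,S\rangle\ge\bar\vartheta ns_i^2/2$ throughout the region, with probability tending to one. Apply the Cauchy–Schwarz inequality to the quadratic form in (4), and bound the log-determinant by the trace. This gives
$$\log U^{(2)}\ge\frac{\bar\vartheta^2}8\,\frac{n\,s_i^4}{C_1/\tau+s_i^2}-\frac{\tau(1+L^2)}2.$$
The right side increases with $s_i$, so it is at least $nr^2\big(\bar\vartheta^2\zeta^2\tau/(8C_1)-o(1)\big)$. For a large fixed $\tau$, this exceeds $nr^2(J+1)$. The coefficient of this term in (6), with $j=1$, is a constant.

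*Step 4: the region where all $s_i^2<\zeta r$, but $\nu$ is far from $\nu_0$.* We first show that $c=o_P(1)$ whenever all $s_i^2<\zeta r$. For large $n$, we have $\chi_t\ge\chi_t^0:=\mathbf 1\{\|Y^0_{t-1}\|\le L-1\}$. Apply the ergodic theorem to the bounded Hilbert–Schmidt operators $\chi^0_t\,(1,Y^0_{t-1})\otimes(1,Y^0_{t-1})$. Together with (14) and $\mathbb EY_0^0=0$, it gives
$$s_i^2\ge\mathbb E\big[\chi_1^0\,\langle h,(1,Y_0^0)\rangle^2\big]\Big|_{h=h_i}-o_P(1)\ge\tfrac12(c^i)^2-o_P(1).$$
So $c=o_P(1)$.

Call $\nu$ *far* if $\nu_0u'-\nu u'\ge\zeta$ for one of the marks $u'=\pm u_a,\ \pm u_au_b$. In that case use Kind 1 with the single mark $u'$, $g=1$, $\eta=0$ and the same $L$. Then $w_t=\chi_t$, and $\sum_t\chi_t\ge n/2$ with probability tending to one. Hoeffding's lemma, (15) and Lemma A.2 give
$$\log U^{(1)}\ge\gamma\sum_t\chi_t\big(u'(e_t)-\nu u'\big)-Cn\gamma^2\ge n\big(\gamma\zeta/2-C\gamma^2-o_P(1)\big).$$
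For $\gamma_j$ near a small positive constant, this is of order $n$. It dominates both $nr^2$ and the cost $O(\log n)$ of the coefficient in (6).

*Step 5: the remaining region.* Here all $s_i^2<\zeta r$, $c=o_P(1)$ and $\|\Sigma_\nu-\Sigma_{\nu_0}\|\le C\zeta$. Use the statistic of Kind 1 chosen in Step 2, with $j=\lceil\sqrt n\,r\rceil$. Then $\gamma_j/r\to1$, and the coefficient in (6) costs $O(\log(\sqrt n\,r))=o(nr^2)$.

By (15) and Taylor's formula, when $\chi_t=1$,
$$u_a(e_t)=u_a(\varepsilon_t+c)+\nabla u_a(\varepsilon_t+c)\cdot\big(x_t+r\,m(X_t)\big)+O(|x_t|^2+r^2).$$
We multiply by $w_{t,a}$ and sum over $t$. The three main terms are
$$\sum_tw_{t,a}\big(u_a(\varepsilon_t+c)-\nu u_a\big)=O_P(\sqrt n),$$
$$\sum_tw_{t,a}\,\partial_iu_a(\varepsilon_t+c)\,\langle h_i,Z_t\rangle=O_P(\sqrt n),$$
$$\sum_tw_{t,a}\,\nabla u_a(\varepsilon_t+c)\cdot m(X_t)=\sum_tw_{t,a}\int u_a\,\ell_{m(X_t)}\,d\nu_0+o_P(n).$$
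In the first two, Lemma A.2 replaces the function of $\varepsilon_t$ by its mean. What is left is a bounded linear functional of $\sum_tw_{t,a}Z_t$, which is $O(\sqrt n)$ by Lemma 1. This is where the balancing removes the unknown operator. The third follows from $c=o_P(1)$, Lemma A.2 and Assumption A3. The Taylor remainders sum to $O(n\zeta r+nr^2)$.

Since $w_t$ and $u$ are bounded,
$$\log\int e^{\gamma w_t\cdot u}\,d\nu=\gamma\,w_t\cdot\nu u+\tfrac12\gamma^2\,w_t^\top\Sigma_\nu w_t+O(\gamma^3).$$
Combining these expansions gives
$$\frac{\log U^{(1)}}{nr^2}\ge\frac1n\sum_t\Phi(w_t,X_t)-C_2\zeta-o_P(1),$$
where $C_2$ does not depend on $\zeta$. Take $\zeta=\delta/C_2$. Then (13) and Steps 3–5 give (12). ∎

**Remark 2.** The null laws in Step 1 only shift $\nu_0$. So the bound $J/2$ also applies to tests that know $m$ and know the innovation law up to location. The statistic (6) uses neither.

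## 5. The role of the norm bound

We now find how many curves are needed to exclude all operators of norm at most $K$. For a stationary process with finite variance, let $\lambda_1\ge\lambda_2\ge\dots$ be the eigenvalues of $\mathbb E[Y_0\otimes Y_0]$, and put
$$D(K)=\sum_{j\ge1}\min(1,K^2\lambda_j).$$
The *conditional location* $g_i^*(X_1)$ is the unique root $b$ of $\mathbb E[\psi(Y_1^i-b)\mid X_1]=0$.

**Assumption A4.** The law $Q$ is stationary and $\beta$-mixing, at any rate, with $\mathbb E\|Y_0\|^2<\infty$. For some $i$, $g_i^*$ is not a limit in probability of affine functionals of $Y_0$.

**Theorem 4.** *Let $\delta\in(0,1)$.*

*(i) Under Assumption A4, there are $c_0=c_0(Q)>0$ and $C=C(Q,\delta)$ such that, for all $K>0$,*
$$n\ge C\,(1+D(K))\quad\Longrightarrow\quad Q\big(p_n\le e^{-c_0n}\big)\ge1-\delta.$$

*(ii) Let $Y_t=m(Y_{t-1})+\varepsilon_t$, with i.i.d. $\varepsilon_t\sim\mathcal N(0,C_\varepsilon)$ and $C_\varepsilon$ injective. Suppose that $m$ is measurable, not $\mathcal N(0,C_\varepsilon)$-almost everywhere constant, and that $\sup_y\|C_\varepsilon^{-1/2}m(y)\|\le B<\infty$. Then the stationary law $Q$ satisfies Assumption A4. There is $c_1=c_1(Q,\delta)>0$ such that, for all $K$ and $1\le n\le c_1D(K)$, every level-$\alpha$ test of $H_0(\mathbb B_K)$ has power at most $3\alpha+\delta$ against $Q$. This holds even if the level is required only for stationary null processes whose operator has spectral radius zero.*

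For example, if $\lambda_j\asymp j^{-a}$ with $a>1$, then $D(K)\asymp K^{2/a}$ for $K\ge1$. Against the processes in (ii), the test is consistent when $K=o(n^{a/2})$. No test of level below $1/3$ is consistent when $K/n^{a/2}\to\infty$.

**Proof of (i).** We use Kind 3 and a uniform law of large numbers.

Write $g^*=g_i^*$. The function $b\mapsto\psi(g^*-b)\,\mathbb E[\psi(Y_1^i-b)\mid X_1]$ vanishes at $g^*$. It increases strictly as $b$ moves away from $g^*$ on either side. Suppose that its expectation tended to zero along a sequence of affine functionals $\mu=b+\langle\beta,Y_0\rangle$. Then a subsequence would converge to $g^*$ almost surely, contrary to Assumption A4.

Replacing $g^*$ by $g$ in the first factor changes the expectation by at most $\mathbb E\min(2,|g-g^*|)$. So there are a weight function $g$ and $c\in(0,1/2]$ such that
$$\inf_{b,\beta}\ \mathbb E\,G_{b,\beta}\ge2c,\qquad G_{b,\beta}=\psi(g(X_1)-\mu)\,\psi(Y_1^i-\mu).$$

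Let $T_n$ be the supremum, over $b\in\mathbb R$ and $\|\beta\|\le K$, of the absolute difference between the time average of $G_{b,\beta}$ and its mean. Let $g$ involve $p$ lags. Split the times into residue classes modulo $l>p$. By (B2), each class can be replaced by an i.i.d. sample of size $N\ge\lfloor n/l\rfloor$. The total cost in $\mathbb ET_n$ is at most $2\beta_{\rm mix}(l-p)+2p/n$.

Fix $\zeta\in(0,1)$. Write $\beta=\beta'+\beta''$, where $\beta'$ is the projection on the eigenvectors with $K^2\lambda_j>\zeta^2$. There are at most $D(K)/\zeta^2$ of these. The remaining eigenvalues sum to at most $D(K)/K^2$, and $\mathbb E|\langle\beta'',Y_0\rangle|\le\zeta$. Moreover, $|G_{b,\beta}-G_{b,\beta'}|\le2|\langle\beta'',Y_0\rangle|$. The two bounds in (B3) now give, for $n\ge l$,
$$\mathbb ET_n\le2\beta_{\rm mix}(l-p)+\frac{2p}n+4\zeta+\frac{C'}\zeta\sqrt{\frac{l\,(1+D(K))}n}.$$
Choose $l$, then $\zeta$, then $C$, so that this is at most $c\delta$ for $n\ge C(1+D(K))$.

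With probability at least $1-\delta$, the sum in (5) is then at least $cn$ for all $(\Gamma,\nu)$. Taking $\gamma_j\in[c,3c/2]$ gives $\log U^{(3)}\ge3c^2n/8$. The coefficient in (6) costs $O(\log n)$, independently of $K$. After enlarging $C$, the claim holds with $c_0=c^2/4$. ∎

**Proof of (ii).** We verify Assumption A4, interpolate a long sample path by an operator in $\mathbb B_K$, and build a stationary null process from that operator.

*Step 1: Assumption A4.* By the Cameron–Martin theorem, all transition laws are equivalent to $\mathcal N(0,C_\varepsilon)$. Their mutual total variation distances are bounded by a constant below one. So the chain has a unique stationary law, which is equivalent to $\mathcal N(0,C_\varepsilon)$, and it is geometrically $\beta$-mixing.

By symmetry of the noise, $g_i^*=m(Y_0)^i$. Under $\mathcal N(0,C_\varepsilon)$, a limit in probability of affine functionals is Gaussian, hence constant if it is bounded. Thus Assumption A4 holds.

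Also $C_\varepsilon\le\mathbb E[Y_0\otimes Y_0]\le(1+B^2)C_\varepsilon$. We may therefore compute $D=D(K)$ from the eigenvalues of $C_\varepsilon$, at the cost of a constant factor.

*Step 2: interpolation.* Let $M=21n$. Let $A$ multiply the $j$th eigenvector of $C_\varepsilon$ by $\min(K,\lambda_j^{-1/2})$. Then $\|A\|\le K$ and $\|Am(y)\|\le B$. The covariance operator of $A\varepsilon_t$ has norm at most one and trace $D$.

By (B4), outside an event of probability $2\cdot9^Me^{-c_2D}$, all $x\in\mathbb R^M$ satisfy
$$K\Big\|\sum_{t=1}^Mx_tY_t\Big\|\ge\Big\|\sum_{t=1}^Mx_tA\varepsilon_t\Big\|-B\sqrt M\,|x|\ge\Big(\sqrt{D/2}-B\sqrt M\Big)|x|.$$
By Markov's inequality, $\sum_{t\le M}\|Y_t\|^2\le D/4$ outside an event of probability $4M\,\mathbb E\|Y_0\|^2/D$. Choose $c_1$ so small that the two probabilities sum to at most $\delta$, and that $\sqrt{D/2}-B\sqrt M\ge\sqrt D/2$.

On the good event, write $y_t=Y_t$. These vectors are linearly independent. Define $\Gamma y_t=y_{t+1}$ for $t<M$ and $\Gamma y_M=0$, and let $\Gamma$ vanish on the orthogonal complement of their span. Then $\Gamma^M=0$, and $\|\Gamma\|\le K$, because
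$$\Big\|\Gamma\sum_tx_ty_t\Big\|\le\frac{\sqrt D}2\,|x|\le K\Big\|\sum_tx_ty_t\Big\|.$$

*Step 3: a stationary null process.* Let the $\xi_t$ be i.i.d. Bernoulli variables with mean $\pi=1/(M+n)$. The stationary autoregression with operator $\Gamma$ and innovations $\xi_ty_1$ is
$$Y'_t=\sum_{k=1}^M\xi_{t-k+1}\,y_k.$$
The sample $Y_0',\dots,Y_n'$ depends on $M+n$ of the $\xi_s$. Suppose that only one of them is nonzero, and that its index satisfies $n+1-M\le s\le0$. Then the sample equals $(y_{1-s},\dots,y_{n+1-s})$. Each of these $M-n$ disjoint events has probability $\pi(1-\pi)^{M+n-1}\ge\pi/e$.

A test $\varphi$ of level $\alpha$ must therefore satisfy, on the good event,
$$\frac1{M-n}\sum_{s=n+1-M}^0\varphi(y_{1-s},\dots,y_{n+1-s})\le e\alpha\,\frac{M+n}{M-n}\le3\alpha.$$
By stationarity, the $Q$-expectation of the left side is the power of $\varphi$. Hence the power is at most $3\alpha+\delta$. ∎

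## 6. Final comments

With a bound on the operator, the ARℍ(1) hypothesis can be tested at a guaranteed level against every ergodic alternative, and at the optimal exponential rate. Neither an estimator of $\Gamma$ nor a Carleman condition is needed.

The bound need not be fixed in advance. Since $p_n$ is nondecreasing in $K$, the statistic $\sup\{K:p_n\le\alpha\}$ is a lower confidence bound for $\|\Gamma\|$. By Theorem 2, it tends to infinity almost surely for every stationary ergodic process that satisfies $H_0(\mathbb B_K)$ for no $K$.

The results have three limitations.

- Optimality in Theorems 2 and 3 is among tests that are valid for every initial law. A test valid only under stationarity could use information in the law of $Y_0$.
- The results are of first order. They do not give the best power when $\sqrt n\,r_n$ stays bounded, and the test may be very conservative in small samples.
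- The infimum in (6) is non-convex. Any computable lower bound for $E_n$ still gives a valid test. Whether a polynomial-time procedure can retain Theorems 2–4 is left open.

## Appendix A. Two auxiliary lemmas

**Lemma A.1.** *Given $M,\kappa',\delta>0$, there are $L_0$ and $\epsilon>0$ with the following property. If $|G|\le M$, $\mathbb EW^4\le\kappa'(\mathbb EW^2)^2<\infty$, $\mathbb P(\mathcal A)\ge1-\epsilon$ and $L\ge L_0$, then*
$$\mathbb E\big[\mathbf 1_{\mathcal A}\,[G-W]_L^2\big]\ge\min\big(\mathbb E(G-W)^2,\ M^2\big)-\delta.$$

**Proof.** Choose $R>\sqrt2M$ with $(R/\sqrt2-M)^2\ge8\kappa'M^2$.

If $\mathbb EW^2>R^2$, the Paley–Zygmund inequality gives $\mathbb P(W^2\ge R^2/2)\ge1/(4\kappa')$. The left side is then at least $M^2$, provided that $\epsilon\le1/(8\kappa')$ and $L\ge R$.

If $\mathbb EW^2\le R^2$, then $\mathbb E(G-W)^4\le C:=8(M^4+\kappa'R^4)$. The left side is then at least $\mathbb E(G-W)^2-\sqrt{C\epsilon}-C/L^2$. ∎

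**Lemma A.2.** *Let $f(e,c)$ be a measurable real function on $\mathbb H\times\mathbb R^d$, smooth in $c$, with $f$ and all its $c$-derivatives bounded. Let the multipliers $W_t$ be uniformly bounded, $\mathcal F_{t-1}$-measurable elements of a separable Hilbert space, possibly depending on $n$. For every bounded cube $\mathcal C\subset\mathbb R^d$,*
$$\sup_{c\in\mathcal C}\Big\|\sum_{t=1}^n\big(f(\varepsilon_t,c)-\mathbb Ef(\varepsilon_1,c)\big)W_t\Big\|=O_P(\sqrt n).$$

**Proof.** Call the sum $M_n(c)$. The fundamental theorem of calculus, applied in each coordinate, gives
$$\sup_{\mathcal C}\|M_n\|^2\le C\sum_{\mathbf a\in\{0,1\}^d}\int_{\mathcal C}\|\partial^{\mathbf a}M_n(c)\|^2\,dc.$$
Each $\partial^{\mathbf a}M_n(c)$ is a sum of $n$ bounded martingale differences, so its second moment is $O(n)$. ∎

## Appendix B. Results quoted from the literature

**(B1)** [11, Lemma 1.4.3]. For laws $\mu,\mu'$ on a Polish space,
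$$\mathrm{KL}(\mu\|\mu')=\sup_F\Big\{\int F\,d\mu-\log\int e^F\,d\mu'\Big\}.$$
The supremum may be taken over bounded continuous or over bounded Borel functions. By monotone convergence, the resulting inequality extends to nonnegative $F$.

**(B2)** [4]. Let $(V_t)$ be a stationary sequence in a Polish space, with $\beta$-mixing coefficient $\beta_V(l)$ at lag $l$. On an extended probability space, there are i.i.d. variables $V_k^*$ with the law of $V_0$ such that $\mathbb P(V_k^*\ne V_{kl})\le\beta_V(l)$ for each $k\ge1$.

**(B3)** Let $\mathbb P_N$ be the empirical measure of $N$ i.i.d. observations with law $P$. Let $f_1,f_2$ be fixed measurable functions, and let $\mathcal V$ be a vector space of measurable functions of dimension $d\ge1$. The VC bounds in [24, Sections 2.6 and 2.14] give a universal $C$ with
$$\mathbb E\sup_{\mu\in\mathcal V}\big|(\mathbb P_N-P)\,\psi(f_1-\mu)\,\psi(f_2-\mu)\big|\le C\sqrt{d/N}.$$
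For $\mathbb H$-valued $Y$, symmetrization and the contraction inequality [18, Theorem 4.12] give
$$\mathbb E\sup_{\|\beta\|\le K}\big|(\mathbb P_N-P)\,|\langle\beta,Y\rangle|\big|\le4K\sqrt{\mathbb E\|Y\|^2/N}.$$

**(B4)** Let $G_1,\dots,G_M$ be i.i.d. centred Gaussian elements of $\mathbb H$, whose covariance operator has norm at most one and trace $D$. Their Gram matrix is within $D/2$ of $D\cdot\mathrm{Id}$ in operator norm, with probability at least $1-2\cdot9^Me^{-c_2D}$, for a universal $c_2>0$. This is Bernstein's inequality for $\|\sum_tx_tG_t\|^2$, applied on a $1/4$-net of the unit sphere [25, Sections 2.8, 4.2 and 4.4].
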